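# A Short Proof of the Strength of Weak Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire proved that, in the distribution-free (PAC) model, a polynomial-time learner that is slightly more accurate than a coin toss can be turned into a polynomial-time learner of any desired accuracy. This paper gives a short proof of that theorem in its original generality, with arbitrary and possibly probabilistic hypotheses. The weak learner is run a fixed number of times on filtered examples, and its hypotheses are combined by a plain majority vote.

The filter uses weights that change additively and are never allowed to fall below one. It therefore accepts examples at an inverse-polynomial rate whatever the weak learner does, and the error of the vote is bounded by expanding a square. The proof needs no generalization bound, Chernoff bound, error estimate or test for early success.

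**Keywords.** Boosting, weak learning, PAC learning, filtering, majority vote.

## 1. Introduction

In the learning model of Valiant (1984), a learner sees random labeled examples of an unknown concept and must find a rule that labels new instances accurately. A *strong* learner reaches any prescribed error $\epsilon$. A *weak* learner only reaches error $1/2-\gamma$, for some inverse polynomial $\gamma$. Kearns and Valiant (1989) asked whether the same classes can be learned under these two requirements, and Schapire (1990) showed that they can, using a recursive majority-of-three construction.

Simpler proofs have been found since, and those known to us are of two kinds. The first kind draws one sample and reweights it repeatedly. The standard example, and the simplest earlier proof we know, is the analysis of AdaBoost (Freund and Schapire, 1997). A short potential argument shows that the final vote fits the sample. A second theorem is then needed to pass from the sample to the distribution, such as Occam's Razor (Blumer, Ehrenfeucht, Haussler and Warmuth, 1987) or a bound based on VC dimension or sample compression (see Schapire and Freund, 2012). In their usual forms these theorems concern deterministic hypotheses, so probabilistic ones require a further step.

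The second kind follows Schapire in *filtering* fresh examples (Freund, 1995; Domingo and Watanabe, 2000; Bradley and Schapire, 2007; Feldman, 2010, Theorem 3.5). No generalization theorem is needed, but the filter may come to reject almost everything. These proofs therefore also have a second part. They show that when the filter rejects too much, the hypotheses already found are good enough, and they add a statistical test that detects this case.

The proof given here filters, but needs neither second part. Every weight lies between $1$ and the number of rounds $T$, so every example is accepted with probability at least $1/T$. The lower limit on the weights adds at most one per round to their mean square, which therefore stays below $3T$. An instance misclassified by the final vote has weight at least $\gamma T$. By Markov's inequality, the error is at most $3/(\gamma^2T)$. Section 3 gives the complete argument, including the confidence and the worst-case running time. Its only probabilistic inequalities are Markov's inequality and the union bound.

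The second-moment calculation is old. It is that of Blackwell's (1956) approachability theorem and of regret matching (Hart and Mas-Colell, 2000), and Cesa-Bianchi and Lugosi (2003) treat such potentials and boosting in one framework. With a lower limit of zero in place of one, our update is Lindley's (1952) queue recursion, known in game solving as regret matching$^+$ (Tammelin, 2014). Weights that vary linearly with the votes appear in Impagliazzo's (1995) proof of the hard-core lemma.

Two papers are closest to this one. Luo and Schapire (2014) analyze a quadratic potential whose regret bound translates into training error $O(1/(\gamma^2T))$ on a fixed sample. The booster of Brukhim, Chen, Hazan and Moran (2020), run with gradient descent, makes the same additive update as ours up to scaling, clipped to $[0,1]$. They apply it to a fixed sample, with generalization obtained by compression, and also use it as a filter for *on-line* weak learners. In both papers the weights can vanish. The recent boosters of Prairie and Tan (2026) and Noarov and Roth (2026) take other routes, under additional assumptions: closure of the class under exclusive-or in the first case, and an on-line oracle in the second.

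Keeping sampling probabilities away from zero is also a familiar device, for instance in bandit problems (Auer, Cesa-Bianchi, Freund and Schapire, 2002). Our contribution is the observation that the quadratic potential tolerates a positive lower limit, and that with this limit the potential argument alone proves Schapire's theorem. We have not found this observation in earlier work.

The short proof uses $O(1/(\gamma^2\epsilon))$ rounds, whereas the optimal number is of order $\gamma^{-2}\log(1/\epsilon)$ (Freund, 1995). This does not affect the equivalence. Section 4, which is not needed for the main theorem, shows that a second filter of the same kind also recovers Schapire's general bounds on complexity as a function of $\epsilon$.

## 2. Preliminaries

We use the model of Schapire (1990). A *concept class* is a union $\mathcal C=\bigcup_{n\ge1}\mathcal C_n$, where $\mathcal C_n$ consists of Boolean functions on a domain $X_n$ whose instances have length polynomial in $n$. Each concept has a *size* $s$. For a target $c\in\mathcal C_n$ and a distribution $D$ on $X_n$, each call to the oracle $EX$ takes unit time and returns an example $(v,c(v))$, with $v$ drawn independently from $D$. As in Schapire's paper, formulas are written for discrete domains; Section 5 covers the general case.

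A *hypothesis* $h$ is any rule for which $h(v)$ can be computed from $h$ and $v$ in polynomial time, possibly using random bits. Every evaluation uses fresh bits. The *error* of $h$ is
$$\operatorname{err}_D(h)=\Pr[h(v)\ne c(v)],$$
where the probability is over $v$ drawn from $D$ and over those bits.

The class $\mathcal C$ is *strongly learnable* if there is an algorithm with the following property for all $n$, all $c\in\mathcal C_n$, all $D$ and all $0<\epsilon,\delta\le1$. Given $n$, $s$, $\epsilon$, $\delta$ and $EX$, it halts in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$ its hypothesis has error at most $\epsilon$.

The class is *weakly learnable* if the same holds with no input $\epsilon$, with time polynomial in $n$, $s$ and $1/\delta$, and with error at most
$$\alpha=1/2-\gamma,$$
where $\gamma=1/p(n,s)$ for a fixed polynomial $p$. We call such an algorithm `WeakLearn`$(\delta,EX)$, leaving $n$ and $s$ implicit.

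## 3. The equivalence of weak and strong learnability

THEOREM 1 (Schapire, 1990). *The weakly learnable concept classes are exactly the strongly learnable ones.*

A strong learner run with $\epsilon=1/4$ is a weak learner. For the other direction, fix a weak learner and an integer $T\ge 3/(\gamma^2\epsilon)$.

### 3.1. The weighting mechanism

Given hypotheses $h_1,h_2,\dots$ and an example $(v,c(v))$, evaluate each hypothesis once on $v$. Put $e_t=1$ if $h_t(v)\ne c(v)$, and $e_t=0$ otherwise. The *weights* of the example are
$$w_1=1,\qquad w_{t+1}=\max\{1,\;w_t+e_t-\alpha\}.\tag{1}$$
Thus $w_t$ involves only $h_1,\dots,h_{t-1}$. Since $|e_t-\alpha|\le1$, we always have $1\le w_t\le t$.

### 3.2. The learning algorithm

In round $t$, the algorithm of Figure 1 passes each example to the weak learner with probability $w_t/T$.

```
Boost(ε, δ, EX)
  for t = 1, ..., T:
      h_t ← WeakLearn(δ/(2T), EX_t)
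  return the majority vote h of h_1, ..., h_T (ties broken arbitrarily)

EX_t()
  repeat
      draw (v, c(v)) from EX and compute its weight w_t by Equation (1)
      with probability w_t/T, return (v, c(v))
```

*Figure 1.* The algorithm `Boost` and its filter.

For definiteness, round $\gamma$ down to a power of $1/2$, and take the least admissible $T$ that is a power of two. Then $T$ is polynomial in $n$, $s$ and $1/\epsilon$. Also $w_t/T$ is a multiple of $\gamma/T$, so the filter needs only fair coins.

### 3.3. Correctness

THEOREM 2. *With probability at least $1-\delta/2$, the hypothesis $h$ returned by `Boost` satisfies $\operatorname{err}_D(h)\le\epsilon$.*

*Proof.* In the expectations below, the hypotheses are fixed, $v$ is a fresh draw from $D$, and $e_t$ and $w_t$ are as in Section 3.1.

Given $h_1,\dots,h_{t-1}$, the oracle $EX_t$ returns independent examples of $c$ from the distribution
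$$D_t(v)=D(v)\,\mathrm E[w_t\mid v]\,/\,\mathrm E[w_t].$$
By the weak learning guarantee and the union bound, with probability at least $1-\delta/2$ we have $\operatorname{err}_{D_t}(h_t)\le\alpha$ for every $t$. Fix hypotheses for which this holds.

Given $v$, the variables $w_t$ and $e_t$ use separate random bits and so are independent. Hence
$$\mathrm E[w_te_t]=\sum_v D(v)\,\mathrm E[w_t\mid v]\,\mathrm E[e_t\mid v]=\mathrm E[w_t]\operatorname{err}_{D_t}(h_t),\tag{2}$$
which gives $\mathrm E[w_t(e_t-\alpha)]\le0$. By Equation (1),
$$w_{t+1}^2\;\le\;1+(w_t+e_t-\alpha)^2\;\le\;w_t^2+2w_t(e_t-\alpha)+2.$$
Taking expectations and summing over $t$, we get $\mathrm E[w_{T+1}^2]\le1+2T\le3T$.

If the majority vote errs, then $\sum_te_t\ge T/2$, and so $w_{T+1}\ge\sum_t(e_t-\alpha)\ge\gamma T$ by Equation (1). Markov's inequality now yields
$$\operatorname{err}_D(h)\le\Pr\left[w_{T+1}^2\ge\gamma^2T^2\right]\le\frac{3}{\gamma^2T}\le\epsilon.\qquad\blacksquare$$

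### 3.4. Analysis

Let $m$ be a polynomial bound on the running time of `WeakLearn`$(\delta/(2T),\cdot)$. It also bounds the number of examples requested in a round and the length of each $h_t$. In particular, weights and the final vote can be computed in polynomial time.

There are at most $mT$ requests in all. Since $w_t\ge1$, each takes at most $T$ draws from $EX$ in expectation, whatever has happened before. The expected total number of draws is therefore at most $mT^2$.

Halt `Boost`, with a constant hypothesis as output, if it makes more than $2mT^2/\delta$ draws. It then always runs in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$. By Markov's inequality, the limit is exceeded with probability at most $\delta/2$. Together with Theorem 2, this shows that the output has error at most $\epsilon$ with probability at least $1-\delta$. Theorem 1 is proved. ∎

## 4. General complexity bounds

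Schapire (1990, Theorem 4) also showed that the dependence on $\epsilon$ can always be made very mild. We recover this result by boosting a second time, again with weights that never fall below one. The idea of composing two boosters goes back to Freund (1992). Doubling a weight on each failure is the rule used by Clarkson (1995), and Domingo and Watanabe (2000) cap weights in order to filter.

THEOREM 3 (Schapire, 1990). *Every weakly learnable class has a strong learner with*

- *running time and sample size at most $\mathrm{poly}(n,s,\log(1/\epsilon),\log(1/\delta))/\epsilon$,*
- *space at most $\mathrm{poly}(n,s,\log(1/\epsilon),\log(1/\delta))$, and*
- *hypotheses whose size and evaluation time are at most $\mathrm{poly}(n,s,\log(1/\epsilon))$.*

*Proof.* In this proof, let $k=\lceil\log_2(3/\epsilon)\rceil$, $T=2k$ and $\eta=\delta/(2T)$.

We first build a learner $A$ that has error at most $1/T$ with probability at least $1-\eta$, by the repetition method of Haussler, Kearns, Littlestone and Warmuth (1988). Run the learner of Theorem 1 independently $\ell=\lceil\log_2(2/\eta)\rceil$ times, with error parameter $\tau=1/(3T)$ and confidence parameter $1/2$. Return the candidate that makes the fewest mistakes on $N=\lceil5T^2\ln(4\ell/\eta)\rceil$ fresh examples.

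Except with probability $\eta/2$, some candidate has error at most $\tau$. Hoeffding's (1963) inequality states that the average of $N$ independent Bernoulli variables differs from its mean by more than $\tau$ with probability at most $2\exp(-2N\tau^2)$, which here is at most $\eta/(2\ell)$. So except with a further probability $\eta/2$, all $\ell$ observed error rates are within $\tau$ of the true errors. The selected candidate then has error at most $3\tau=1/T$. The running time of $A$ is at most some $m=\mathrm{poly}(n,s,T,\log(1/\delta))$, and its hypotheses have size and evaluation time $\mathrm{poly}(n,s,T)$.

Now run the algorithm of Figure 1 for $T$ rounds with $A$ in place of `WeakLearn`, using the weights
$$w_1=1,\qquad w_{t+1}=\min\{2^k,\;(1+e_t)\,w_t\}$$
and the acceptance probability $w_t/2^k$. With probability at least $1-\delta/2$, every $h_t$ has error at most $1/T$ under $D_t$. Equation (2) holds for these weights by the same derivation, and in that event it gives
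$$\mathrm E[w_{T+1}]\le(1+1/T)^T<3.$$
If the vote errs, at least $k$ hypotheses err, so $w_{T+1}=2^k\ge3/\epsilon$. By Markov's inequality, the error of the vote is at most $\epsilon$.

Each draw is accepted with probability at least $2^{-k}$. Halt with a constant hypothesis if any request is still unanswered after $2^k\lceil\ln(2mT/\delta)\rceil$ draws. For a single request this has probability at most $\delta/(2mT)$, and there are at most $mT$ requests. The total failure probability is thus at most $\delta$.

The time and sample bounds follow from $2^k<6/\epsilon$. The algorithm stores only $T$ hypotheses, the workspace of $A$, the workspace for weighing one example, and counters. Its output consists of $T$ hypotheses of $A$. This gives the remaining bounds. ∎

## 5. Variations on the model

*General domains.* If $X_n$ is not discrete, let $D_t$ be the distribution with density $\mathrm E[w_t\mid v]/\mathrm E[w_t]$ relative to $D$. The sum in Equation (2) becomes an integral, and nothing else changes.

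*Restricted distributions.* In Section 3 this density always lies between $1/T$ and $T$. The weak learner therefore needs to succeed only on distributions that are within a factor $T$ of $D$ in both directions.

*Many-valued concepts.* The proof uses the labels only through the mistake indicators $e_t$. A plurality vote can be wrong only if at least half of the voters are wrong. The same proof thus applies to any set of labels, provided the weak learner has error at most $1/2-\gamma$, which is the definition Schapire proposed for this case.

## 6. Conclusions and open problems

The equivalence of weak and strong learnability follows from one recurrence, Equation (1), and a bound on its second moment. Additive steps keep the weights polynomially bounded, and the lower limit keeps them from vanishing. These two facts make the filter efficient on every run, so the algorithm never has to measure its own progress.

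Neither construction given here attains the optimal $O(\gamma^{-2}\log(1/\epsilon))$ calls to the weak learner. We do not know whether an equally short argument attains that number with a filter that accepts every example with at least inverse-polynomial probability.
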